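# Eigenvalues of Gaussian matrices with arbitrary weak correlations: the limits of the elliptic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baron, Jewell, Ryder and Galla found that uniform correlations of order $1/N$ between elements sharing an index can destabilise an $N\times N$ random matrix, while its bulk spectrum stays elliptic. We ask how much stronger, and how much less regular, such correlations can be made. For real Gaussian matrices we prove that the elliptic law survives every pattern of additional correlations whose root mean square is $o(N^{-1}\log^{-3/2}N)$, even when the covariance is singular. The law can fail at $O(N^{-1})$, so this is sharp up to the logarithm. We also construct a Gaussian matrix with equal variances, and with every correlation $O((\log N/N)^{5/6})$, that is nilpotent in every realisation. The exponent $5/6$ is optimal for almost sure stability among translation-invariant Gaussian ensembles.

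---

A large system with random interactions loses stability when the interactions become too strong [2]. If only transpose pairs of interactions are correlated, the eigenvalues fill an ellipse [3,4], and a non-zero mean can add an outlier [5]. The right-hand edge of the ellipse then limits the interaction strength that the system can tolerate.

Laws of this kind are now known for many ensembles. Recent work covers doubly stochastic variance profiles with independent entries or independent transpose pairs [6]. Alt and Krüger [7] treat correlations that decay with the distance between indices. They assume a bound on the smallest singular value, which in their Gaussian example follows from a lower bound on the covariance. Particular singular covariances, arising from prescribed row or column sums, are handled in [8]. Uniformly small correlations with no prescribed pattern have been studied for sample covariance matrices [9], whose spectra are stable under small perturbations.

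Baron, Jewell, Ryder and Galla [1] added correlations of order $1/N$ between elements sharing an index, taken to be the same throughout the matrix. They found that the outlier moves and the bulk does not. Such correlations can therefore destroy stability, but they cannot rescue a system whose bulk is unstable. This leaves open how large general correlations must be before they can.

Here we give a lower bound on that size and examples that approach it. The conclusion of [1] about the bulk holds for Gaussian matrices with arbitrary correlations almost $\sqrt N$ times larger than theirs. It fails once they are $\sqrt N$ times larger.

The main obstacle is that weak correlations can impose far more than $N$ exact linear relations on the entries, so that no entry need retain any randomness given the others. We show that, in a suitable basis, these relations can be solved using only a few top rows and a few last columns. The matrix is then a low-rank modification of a block-triangular one, whose determinant we control. The result is a probabilistic relative of Gerstenhaber's bound on the dimension of a space of nilpotent matrices [10]. The examples combine a hidden feedforward chain [11] with the imaginary gauge transformation of Hatano and Nelson [12]. The exponent $5/6$ comes from tapering the chain.

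We now define the ensemble. Fix $\Gamma\in(-1,1)$, $\mu\in\mathbb R$ and $\sigma>0$, and let
$$J=-I+\frac{\mu}{N}\mathbf 1\mathbf 1^T+\sigma Z,$$
where $Z$ is a centred real random matrix. Write $\lambda_*(J)$ for the largest real part of an eigenvalue. The system is stable if $\lambda_*(J)<0$. The excess correlations $\kappa$ are defined by
$$N\,\mathbb E Z_{ij}Z_{kl}=\delta_{ik}\delta_{jl}+\Gamma\delta_{il}\delta_{jk}+\kappa_{ij,kl}.$$
Let $\varepsilon_2$ be the maximum of $|\kappa_{ij,kl}|$ over $\{i,j\}\cap\{k,l\}\neq\emptyset$, and let $\varepsilon_3$ be the maximum over the remaining indices. The root mean square $\bar\varepsilon$ satisfies
$$\bar\varepsilon^{\,2}:=N^{-4}\sum_{ijkl}\kappa_{ij,kl}^2\le 4\varepsilon_2^2/N+\varepsilon_3^2 .$$
Up to conventions on the diagonal, the "type-2" correlations of [1] have $\varepsilon_2=O(1/N)$ and $\varepsilon_3=0$, so $\bar\varepsilon=O(N^{-3/2})$. The elliptic law is the uniform distribution on $x^2/(1+\Gamma)^2+y^2/(1-\Gamma)^2\le1$. Throughout, $\|\cdot\|$ is the Frobenius norm, and $c,C>0$ depend at most on $\Gamma$.

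We begin with the bulk.

**Theorem 1.** *Let $Z$ have jointly Gaussian entries with $\bar\varepsilon=o(N^{-1}\log^{-3/2}N)$. Let $M$ be real and deterministic with $\|M\|^2=o(N/\log^3N)$. Then the eigenvalue distribution of $Z+M$ converges weakly, in probability, to the elliptic law. In particular, with probability tending to one,*
$$\lambda_*(J)\ge-1+\sigma(1+\Gamma)-o(1).$$

The hypothesis holds whenever $\varepsilon_2=o(N^{-1/2}\log^{-3/2}N)$ and $\varepsilon_3=o(N^{-1}\log^{-3/2}N)$. It also covers conditioning. Imposing $d$ homogeneous linear constraints on the Gaussian ensemble with $\kappa=0$ gives $\sum\kappa^2\le4d$. Hence **the elliptic law survives any $o(N^2/\log^3N)$ homogeneous linear constraints**. Gaussianity cannot simply be dropped, since a Haar orthogonal matrix has $\Gamma=0$ and $\kappa=0$.

We next show what slightly stronger correlations can do to the leading eigenvalue.

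**Theorem 2.** *For all large $N$ and every integer $2\le H\le(N/\log N)^{1/3}$, there is a centred Gaussian $Z$ with*
$$\varepsilon_2\le\frac CH\sqrt{\frac{\log N}{N}},\qquad \varepsilon_3\le\frac{C\sqrt H\log N}{N},\qquad\bar\varepsilon\le\frac{C\sqrt H}{N},$$
*and the following properties.*

*(a) If $\Gamma\le0$, the spectrum of $Z$ lies on the imaginary axis, and $\lambda_*(J)\le-1+\max(\mu,0)$ for every $\sigma$ and every realisation. If $\Gamma=0$, then $Z^H=0$ and all entries have variance exactly $1/N$.*

*(b) If $\Gamma>0$, the spectrum of $Z$ is real. If also $H=o((N/\log N)^{1/3})$, then with probability tending to one*
$$\lambda_*(J)\le-1+\max(\mu,0)+2\sigma\sqrt\Gamma+o(1).$$

The ellipse thus collapses onto a line. In case (b) its edge $1+\Gamma$ is replaced, in the stability bound, by its focus $2\sqrt\Gamma$.

Taking $H=2$ gives $\bar\varepsilon=O(1/N)$, so Theorem 1 is sharp up to its logarithm. In-row and in-column correlations of order $N^{-1/2}$ already suffice to shrink the spectrum, as shown in Section I B of the Supplemental Material (SM). Taking $H$ maximal gives
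$$\max(\varepsilon_2,\varepsilon_3)\le C(\log N/N)^{5/6}.$$
For $\Gamma\le0$ and $\mu<1$, correlations this small make the system stable at every interaction strength.

The exponent $5/6$ has a matching lower bound. Call $Z$ *translation invariant* if $\mathbb EZ_{ij}Z_{kl}$ depends only on $(i-k,j-l)$ modulo $N$. The example with $\Gamma=0$ has this property.

**Theorem 3.** *Put $\Theta=\sqrt N\,\varepsilon_2\,(2+N\bar\varepsilon)^2$.*

*(a) For every centred $Z$ with finite second moments, and every deterministic invertible complex matrix $D$,*
$$\mathbb E\|DZD^{-1}\|^2\ge\mathbb E\|Z\|^2-3N\Theta^{1/3}.$$

*(b) Let $\Gamma=\mu=0$, and let $Z$ be Gaussian and translation invariant. If $J$ is almost surely stable for some $\sigma>0$, then $\max(\varepsilon_2,\varepsilon_3)\ge cN^{-5/6}$.*

Our examples are stabilised by a fixed change of basis that shrinks $\mathbb E\|Z\|^2$ by a constant factor. By (a), no ensemble with $\max(\varepsilon_2,\varepsilon_3)=o(N^{-5/6})$ admits such a change of basis. The examples have $\Theta=O(\sqrt{\log N})$ for every $H$, so the whole family is nearly extremal.

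In summary, the root-mean-square correlation needed to break the elliptic law for Gaussian matrices is $N^{-1}$, up to logarithms. For almost sure stability of a translation-invariant Gaussian system, the threshold for the largest correlation is $N^{-5/6}$, again up to logarithms.

We have not determined the threshold for the *largest* correlation over *all* Gaussian ensembles. Theorems 1 and 2 place it between $N^{-1}$ and $N^{-5/6}$, up to logarithms. Theorem 3(a) shows that an example with a better exponent would need a different mechanism.

---

# Supplemental Material

Below, $G$ denotes a matrix of independent standard real Gaussians.

## I. Preliminary properties of the ensemble

### A. Coupling and nearly degenerate directions

Let $\Sigma$ be the covariance operator of $\sqrt NZ$ on $\mathbb R^{N\times N}$. When $\kappa=0$ it is $\Sigma_\Gamma B=B+\Gamma B^T$, and $\Sigma_\Gamma\succeq2\lambda_0$ with $\lambda_0=(1-|\Gamma|)/2$.

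Under the hypotheses of Theorem 1, set
$$A=Z+M,\qquad\Delta=N^2\bar\varepsilon^{\,2}+\|M\|^2/N+\log^{-4}N.$$
Then $\Delta\log^3N\to0$ and $\|\Sigma-\Sigma_\Gamma\|^2\le\Delta N^2$.

Realise $Z=N^{-1/2}\Sigma^{1/2}G$ and the elliptic matrix $X=N^{-1/2}\Sigma_\Gamma^{1/2}G$ with the same $G$. Take matrix elements between eigenbases of the two operators and use $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$. This gives $\|\Sigma^{1/2}-\Sigma_\Gamma^{1/2}\|\le C\|\Sigma-\Sigma_\Gamma\|$. Hence
$$\mathbb E\|A-X\|^2\le C\Delta N,\qquad\mathbb E\|A\|^2\le CN.\tag{S1}$$

Let $W$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $\lambda_0$. Each contributes at least $\lambda_0^2$ to $\|\Sigma-\Sigma_\Gamma\|^2$, so
$$d:=\dim W\le C\Delta N^2.\tag{S2}$$

### B. In-row and in-column correlations can shrink the bulk

Let $N-1$ be a prime congruent to $1$ modulo $4$. Paley's conference matrix gives a symmetric orthogonal $Q$ with zero diagonal and other entries $\pm(N-1)^{-1/2}$. The projections $\Pi_\pm=(I\pm Q)/2$ have rank $N/2$. Put
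$$Z=N^{-1/2}\big(\Pi_+G\Pi_++\Pi_-G\Pi_-+\sqrt2\,\Pi_+G\Pi_-\big).$$
Then $\Gamma=0$ and $\kappa_{ij,kl}=\frac12(Q_{ik}\delta_{jl}-\delta_{ik}Q_{jl})$. Only elements in a common row or column are correlated, and $\varepsilon_2=1/(2\sqrt{N-1})$. The matrix is block triangular with two Ginibre blocks of size $N/2$. Its limiting spectrum is therefore the disc of radius $1/\sqrt2$.

## II. The bulk spectrum: proof of Theorem 1

### A. The eigenvalue potential

For a square matrix $B$ of size at most $N$, define
$$L_\eta(B)=\frac1{2N}\log\det(B^*B+\eta^2),\qquad F_\eta(B)=\frac{\eta^2}N\operatorname{tr}(B^*B+\eta^2)^{-1}.$$
The function $F_\eta$ increases with $\eta$, and $L_\eta-L_0=\int_0^\eta F_u\,du/u$.

Let $U$ be the integral of $\log|\omega-\cdot|$ against the elliptic law. Take $\omega$ uniform in an arbitrary fixed disc, independently of everything else.

We use the following standard fact (see [13] for background). For probability measures with bounded second moments, weak convergence is equivalent to convergence of the logarithmic potentials in measure on every disc. One direction follows by truncating the logarithm. For the other, the potentials are bounded in $L^2_{\rm loc}$, so they converge in $L^1_{\rm loc}$, and one takes Laplacians.

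Second moments are bounded in probability here, by (S1) and $\sum|\lambda_i(B)|^2\le\|B\|^2$. It therefore suffices to prove
$$L_0(A-\omega)-U(\omega)\to0\quad\text{in probability}.\tag{S3}$$
The eigenvalue distribution of $X$ converges to the elliptic law [4], so (S3) holds with $X$ in place of $A$.

### B. Confining the degenerate directions to a thin border

**Lemma 1.** *For large $N$ there are deterministic orthogonal projections $P_1,P_2$ with $P_1P_2=0$ and total rank $m\le CN\sqrt{\Delta\log N}$, such that*
$$\|B\|\le C\Delta^{-1/4}\big(\|P_1B\|+\|BP_2\|\big)\qquad\text{for all }B\in W.$$

*Proof.* Let $B_1,\dots,B_d$ be an orthonormal basis of $W$. Put $R=\sum_\nu B_\nu^TB_\nu$ and $\tau=N\sqrt{\Delta/\log N}\ge1$. Let $P$ project onto the eigenvectors of $R$ with eigenvalue above $\tau$. Since $\operatorname{tr}R=d$, (S2) gives $\operatorname{rank}P\le CN\sqrt{\Delta\log N}$.

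For $g\in\mathbb R^N$ define $\mathcal T_g:W\to\mathbb R^N$ by $\mathcal T_gB=(I-P)B^Tg$, and write $\mathcal T_a=\mathcal T_{e_a}$. Then
$$\sum_a\mathcal T_a^*\mathcal T_a\preceq I,\qquad\sum_a\mathcal T_a\mathcal T_a^*=(I-P)R(I-P)\preceq\tau I.$$
Take $g$ standard Gaussian and set $S=\mathcal T_g^*\mathcal T_g$. The quadratic form of $\mathbb ES$ is $\|B(I-P)\|^2$. With $Y_{ab}=\mathcal T_a^*\mathcal T_b$, Wick's theorem gives
$$\mathbb ES^2=(\mathbb ES)^2+\sum_{ab}Y_{ab}Y_{ab}^*+\sum_{ab}Y_{ab}^2\preceq3\tau I.$$
Indeed, the first sum is at most $\tau I$ by the previous display. The second is at most the first, by Cauchy–Schwarz and $Y_{ab}^*=Y_{ba}$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have, for $\theta>0$,
$$\log\mathbb Ee^{-\theta S}\preceq-\theta\,\mathbb ES+\tfrac32\theta^2\tau I.$$
We now use Tropp's inequality [14, Lemma 3.4]: independent symmetric random matrices $K_i$ satisfy $\mathbb E\operatorname{tr}\exp\sum K_i\le\operatorname{tr}\exp\sum\log\mathbb Ee^{K_i}$. Apply it to $-\theta S_1,\dots,-\theta S_s$, where the $S_i$ are independent copies of $S$, together with the constant matrix $s\theta\,\mathbb ES$. With $\theta=1/(12\tau)$, Markov's inequality yields
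$$\mathbb P\Big(\lambda_{\max}\Big(\mathbb ES-\frac1s\sum_iS_i\Big)\ge\frac14\Big)\le d\,e^{-s/(96\tau)}.$$
For $s=\lceil300\,\tau\log N\rceil$ this tends to zero.

Let $\Phi$ be the $s\times N$ matrix whose rows are the vectors $g$ used for the $S_i$. Outside the exceptional event,
$$\|B(I-P)\|^2\le s^{-1}\|\Phi B\|^2+\tfrac14\|B\|^2\qquad(B\in W).$$
Both $s$ and $\operatorname{rank}P$ are $o(N)$. So, with probability tending to one, the singular values of $\Phi$ lie in $[\sqrt N/2,2\sqrt N]$ and $\|\Phi P\|_{\rm op}=o(\sqrt N)$. Fix a $\Phi$ with all these properties.

Let $P_1$ project onto the row space of $\Phi$, and let $P_2$ project onto the range of $(I-P_1)P$. Then $P_1P_2=0$ and $\|P_1P\|_{\rm op}=o(1)$. Since $P=P_2P+P_1P$, we obtain
$$\|BP\|\le\|BP_2\|+o(1)\|B\|,\qquad\|B(I-P)\|\le2\sqrt{N/s}\,\|P_1B\|+\tfrac12\|B\|.$$
Add these inequalities and use $N/s\le\Delta^{-1/2}$. ∎

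Note that $m\log N=o(N)$. Put $P_0=I-P_1-P_2$. In an orthonormal basis adapted to $P_1,P_0,P_2$, write
$$A=\begin{pmatrix}A_{11}&A_{10}&A_{12}\\A_{01}&A_{00}&A_{02}\\A_{21}&A_{20}&A_{22}\end{pmatrix},\qquad A_-=(A_{01},A_{21},A_{20}).$$

Suppose $P_1B=0$ and $BP_2=0$, and let $B'$ be the orthogonal projection of $B$ onto $W$. Lemma 1 gives $\|B'\|\le C\Delta^{-1/4}\|B-B'\|$. Therefore
$$\langle B,\Sigma B\rangle\ge\lambda_0\|B-B'\|^2\ge t^2\|B\|^2,\qquad t=c\Delta^{1/4}.$$
Such $B$ are exactly the matrices supported on the blocks of $A_{00}$ and $A_-$. Thus
$$\operatorname{Cov}(A_{00},A_-)\succeq(t^2/N)\,I.\tag{S4}$$

### C. The central block

By (S4), the central block contains independent Gaussian noise. We use it to regularise the determinant, in the spirit of [15].

**Lemma 2.** *Let $A'$ be a real Gaussian square matrix of size at most $N$, with any mean and with covariance at least $(t^2/N)I$ for some $t>0$. Then $\mathbb EF_\eta(A'-\omega)\le C(\eta/t)^{2/5}$ for all $\eta>0$ and all fixed $\omega\in\mathbb C$.*

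*Proof.* Write $B=A'-\omega=B_0+tN^{-1/2}G$, with $G$ independent of $B_0$. Let $v_i$ be column $i$ of $B$, and let $B_{(i)}$ consist of the other columns. Put
$$Q_i=\eta^2(B_{(i)}B_{(i)}^*+\eta^2)^{-1},\qquad q_i=v_i^*Q_iv_i.$$
Then $\operatorname{tr}Q_i\ge NF_\eta$. The Schur complement formula gives
$$F_\eta=\frac1N\sum_i\frac{\eta^2}{\eta^2+q_i},\qquad\text{so}\qquad F_\eta^{5/4}\le\frac1N\sum_i\Big(\frac{\eta^2\operatorname{tr}Q_i}{Nq_i}\Big)^{1/4}.$$

Given $B_0$ and $B_{(i)}$, the variable $q_i$ is a non-negative quadratic polynomial in standard Gaussians, with mean at least $t^2\operatorname{tr}Q_i/N$. For any such polynomial, the Carbery–Wright inequality [16] states that $\mathbb P(q\le x\,\mathbb Eq)\le C\sqrt x$. Hence $\mathbb Eq^{-1/4}\le C(\mathbb Eq)^{-1/4}$. It follows that $\mathbb EF_\eta^{5/4}\le C(\eta/t)^{1/2}$, and Jensen's inequality finishes the proof. ∎

Fix $\eta=\Delta^{1/4}$. By the Hoffman–Wielandt inequality for singular values, $L_\eta$ and $F_\eta$ are Lipschitz in the Frobenius norm with constant $1/(\eta\sqrt N)$. By (S1), replacing $A$ by $X$, or $A_{00}$ by $X_{00}$, therefore changes each of them by at most $C\Delta^{1/4}$ in $L^1$.

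For $X-\omega$ and $X_{00}-\omega$, Lemma 2 applies with a constant in place of $t$. It gives $\mathbb EF_\eta\le C\Delta^{1/10}$ and $\mathbb E(L_\eta-L_0)\le C\Delta^{1/10}$.

For $A_{00}-\omega$ and $u\le\eta$, monotonicity, (S4) and Lemma 2 then give
$$\mathbb EF_u\le C\min\{\Delta^{1/10},(u/t)^{2/5}\}.$$
Splitting the integral at $u=t\Delta^{1/4}$ shows that $\mathbb E(L_\eta-L_0)\le C\Delta^{1/10}\log(1/\Delta)\to0$.

By orthogonal invariance, $X_{00}$ is $\sqrt{1-m/N}$ times an elliptic Gaussian matrix of size $N-m$, so its potential also converges to $U$. Using $L_0\le L_\eta$ for the full matrix, we conclude that, in probability,
$$L_0(A_{00}-\omega)=U(\omega)+o(1),\qquad L_0(A-\omega)\le U(\omega)+o(1).\tag{S5}$$

### D. Restoring the border

It remains to bound $L_0(A-\omega)$ from below. Gaussian conditioning gives
$$A=\bar A+\mathcal R(g),\qquad\bar A=\mathbb E[A\mid A_{00}].$$
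Here $g$ is standard Gaussian in $\mathbb R^{N^2}$ and independent of $A_{00}$. The map $\mathcal R$ is deterministic and linear. Its values have zero central block, and hence rank at most $2m$.

The conditional covariance of $A_-$ is a Schur complement of the matrix in (S4), so it is at least $(t^2/N)I$. We can therefore choose $y$, as a linear function of $\bar A$, so that
$$\bar A_-+\mathcal R(y)_-=0,\qquad|y|\le\sqrt N\,\|\bar A\|/t.$$
By (S1), $\mathbb E|y|^2\le N^3$ for large $N$.

The matrix $A^\sharp=\bar A+\mathcal R(y)$ is block upper triangular with central block $A_{00}$. Thus
$$|\det(A^\sharp-\omega)|=|\det(A_{00}-\omega)|\,|p(\omega)|$$
for a random monic polynomial $p$ of degree $m$. Wherever its roots lie, the negative part of $\log|p|$ has integral at most $Cm$ over $\mathbb C$. So (S5) gives
$$L_0(A^\sharp-\omega)\ge U(\omega)-o(1)\quad\text{in probability}.\tag{S6}$$

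Now take an independent $x$, uniform on $[0,N^{-2}]$, and move a short distance from $A$ towards $A^\sharp$:
$$A_x=A+x(A^\sharp-A)=\bar A+\mathcal R\big((1-x)g+xy\big).$$
Because $A^\sharp-A$ has rank at most $2m$, the polynomial $f(x)=\det(A_x-\omega)$ has degree at most $2m$. Almost surely $f(1)\ne0$. If $x_j$ are its roots, then
$$\log\frac{|f(1)|}{|f(x)|}\le\sum_j\log\Big(1+\frac1{|x-x_j|}\Big).$$
The right-hand side is non-negative. Its average over $x$ is at most $Cm\log N=o(N)$, whatever the roots are. Hence (S6) also holds for $A_x$.

Finally, $A_x$ and $A$ have almost the same law. Given $A_{00}$ and $x$, the relative entropy of the law of $(1-x)g+xy$ with respect to that of $g$ is at most $Cx^2(N^2+|y|^2)$. This has expectation $O(1/N)$. By Pinsker's inequality, the total variation distance between the laws of $A_x$ and $A$ tends to zero.

So (S6) holds for $A$. Together with (S5), this proves (S3). The bound on $\lambda_*(J)$ follows on taking $M=\mu\mathbf 1\mathbf 1^T/(\sigma N)$. ∎

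## III. Generating the stable ensembles: proof of Theorem 2

### A. Procedure

We distribute the Fourier modes among $H$ layers, and let each layer drive only the one before it. The sizes of the layers follow the profile
$$\phi_h=\sqrt{\frac2{H+1}}\sin\frac{\pi h}{H+1},\qquad0\le h\le H+1.$$
Put $\beta=\cos\frac\pi{H+1}\ge\frac12$. For $1\le h\le H$ we have $\phi_{h-1}+\phi_{h+1}=2\beta\phi_h$ and $\phi_h\ge H^{-3/2}$. Moreover,
$$\sum_h\phi_h^2=1,\qquad\sum_h\phi_h\phi_{h+1}=\beta,\qquad\sum_{h=0}^H(\phi_{h+1}-\phi_h)^2=2-2\beta\le\frac{\pi^2}{H^2}.\tag{S7}$$
Multiplying the recurrence by $\phi_h$ and summing over one parity class shows that each parity class carries exactly half of $\sum\phi_h^2$.

For each frequency class $\xi=\{x,-x\}\subset\mathbb Z_N$, let $Q_\xi$ be the real orthogonal projection with entries
$$(Q_\xi)_{ik}=q_\xi(i-k),\qquad q_\xi(u)=\frac1N\sum_{x\in\xi}e^{2\pi\mathrm ixu/N}.$$
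Then $|q_\xi|\le2/N$ and $\sum_\xi Q_\xi=I$. Give the classes independent labels $\ell(\xi)$ with $\mathbb P(\ell=h)=\phi_h^2$, and put $\Pi_h=\sum_{\ell(\xi)=h}Q_\xi$. One good labelling will be fixed below, so that the final ensemble is Gaussian. Define
$$Y=\frac1{\sqrt N}\sum_{h=1}^{H-1}\frac{\Pi_hG\,\Pi_{h+1}}{\sqrt{\phi_h\phi_{h+1}}}.$$

Write $(\Pi_h)_{ik}=\phi_h^2\delta_{ik}+\phi_h\zeta_h(i-k)$. For a fixed labelling, $N\,\mathbb EY_{ij}Y_{kl}=\rho(i-k,j-l)$, where
$$\rho(u,v)=\beta\delta_{u0}\delta_{v0}+\delta_{v0}\sum_{h=1}^H\phi_{h+1}\zeta_h(u)+\delta_{u0}\sum_{h=1}^H\phi_{h-1}\zeta_h(v)+\sum_{h=1}^{H-1}\zeta_h(u)\zeta_{h+1}(v).\tag{S8}$$

### B. Size of the correlations

Put $b=\sqrt{\log N/N}$, so that $H^{3/2}\le1/b$. For a deterministic $w\in\mathbb R^H$, the sum $\sum_hw_h\zeta_h(u)$ is the centred version of $\sum_\xi q_\xi(u)\,w_{\ell(\xi)}/\phi_{\ell(\xi)}$. Its variance is at most $4|w|^2/N$, and its centred summands are bounded by $4|w|/(Nb)$. Bernstein's inequality gives
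$$\Big|\sum_hw_h\zeta_h(u)\Big|\le Cb\,|w|\quad\text{with probability at least }1-N^{-5}.\tag{S9}$$
In particular, $|\zeta_h(u)|\le Cb$.

*The linear terms.* Since $\sum_h\Pi_h=I$, we have $\sum_h\phi_h\zeta_h=0$. So $\phi_{h\pm1}$ in (S8) can be replaced by $\phi_{h\pm1}-\phi_h$. By (S7) and (S9), both linear sums are $O(b/H)$. This is the gain from tapering.

*The quadratic term.* Split the sum according to the parity of $h$, and let $E$ be one parity class. Condition on which $\xi$ have labels outside $E$, and on those labels. This fixes $w_h=\zeta_{h+1}(v)$ for $h\in E$ with $h<H$. Set the other $w_h$ to zero, so that $|w|\le Cb\sqrt H$.

The remaining labels are independent, with probabilities $2\phi_h^2$ for $h\in E$. For such $h$, the conditional mean of $\zeta_h(u)$ is
$$2\phi_h\sum_{h'\in E}\phi_{h'}\zeta_{h'}(u).$$
The sum here is fixed by the conditioning, and it is $O(b)$ by (S9). So the conditional mean of $\sum_hw_h\zeta_h(u)$ is $O(b|w|)$. Bernstein's inequality, applied conditionally, bounds its fluctuation by $Cb|w|$. The quadratic term is therefore $O(b^2\sqrt H)$, which is also $O(b/H)$.

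We have used $O(N^2)$ estimates, each failing with probability at most $N^{-5}$. Fix a labelling for which they all hold. Then $\rho_0:=\rho(0,0)=\beta+o(1)$.

Choose $\alpha>|\alpha'|$ with $\alpha^2+\alpha'^2=1$ and $2\alpha\alpha'=\Gamma$, and set
$$T=Y/\sqrt{\rho_0},\qquad Z=\alpha T+\alpha'T^T.$$
With $r(u,v)=\rho(u,v)/\rho_0-\delta_{u0}\delta_{v0}$, we find
$$\kappa_{ij,kl}=\alpha^2r(i-k,j-l)+\alpha'^2r(j-l,i-k)+\alpha\alpha'\big[r(i-l,j-k)+r(j-k,i-l)\big].$$
Now $r=O(b/H)$ everywhere, and $r=O(b^2\sqrt H)$ when both arguments are non-zero. This gives the bounds on $\varepsilon_2$ and $\varepsilon_3$. For $\Gamma=0$ we have $Z=T$, which is translation invariant with all variances equal to $1/N$.

The layers have dimensions
$$n_h=\operatorname{tr}\Pi_h=N\phi_h^2\big(1+O(bH^{3/2})\big).\tag{S10}$$
The covariance operator of $\sqrt NY$ therefore has squared Frobenius norm $\sum_hn_hn_{h+1}/(\phi_h\phi_{h+1})^2\le CN^2H$. Hence $\sum\kappa^2\le CN^2H$, which is the bound on $\bar\varepsilon$.

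### C. Location of the eigenvalues

The matrix $T$ maps layer $h+1$ into layer $h$ and annihilates layer $1$, so $T^H=0$. For $D=\sum_h\theta^h\Pi_h$ with $\theta>0$,
$$DTD^{-1}=\theta^{-1}T,\qquad DT^TD^{-1}=\theta\,T^T.$$
Also, $D$ commutes with $Q_{\{0\}}=\mathbf 1\mathbf 1^T/N$.

If $\Gamma=0$, letting $\theta\to\infty$ shows that $J$ has the spectrum of $-I+\mu Q_{\{0\}}$. Otherwise, take $\theta=\sqrt{\alpha/|\alpha'|}$ to obtain
$$DZD^{-1}=\sqrt{|\Gamma|/2}\,\big(T+\operatorname{sgn}(\Gamma)\,T^T\big).$$
For $\Gamma<0$ this matrix is antisymmetric, and the symmetric part of $DJD^{-1}$ is $-I+\mu Q_{\{0\}}$. This proves (a).

For $\Gamma>0$ it is symmetric, so the spectrum is real. Suppose also that $bH^{3/2}\to0$. In a basis adapted to the layers, $T+T^T$ has independent Gaussian entries above the diagonal, with variances at most $CH^3/N=o(1/\log N)$. By (S10), the variances in a row of layer $h$ sum to
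$$(1+o(1))\,\frac{\phi_{h-1}+\phi_{h+1}}{\rho_0\phi_h}=2+o(1).$$

Bandeira and van Handel [17, Theorem 1.1] bound the expected operator norm of such a matrix by $(1+\epsilon)\big(2\sqrt V+C_\epsilon\sqrt{v\log N}\big)$ for $0<\epsilon\le\frac12$. Here $V$ is the largest row sum of variances and $v$ is the largest variance. With Gaussian concentration, this gives $\|T+T^T\|_{\rm op}\le2\sqrt2+o(1)$ with probability tending to one. Part (b) follows. ∎

## IV. The exponent 5/6: proof of Theorem 3

### A. Arbitrary changes of basis

For a unitary $V$, put $s_{xy}=\mathbb E|(VZV^*)_{xy}|^2$, and regard $s$ as a flow on a directed graph.

The numbers $Ns_{xy}$ are the diagonal elements of $\Sigma$ in an orthonormal basis of $\mathbb C^{N\times N}$, and $\|\Sigma\|\le2N+N^2\bar\varepsilon$. The imbalances $m_x=\sum_y(s_{xy}-s_{yx})$ are the diagonal elements of $V\,\mathbb E(ZZ^T-Z^TZ)\,V^*$, and every entry of $\mathbb E(ZZ^T-Z^TZ)$ has modulus at most $2\varepsilon_2$. Thus
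$$\sum s_{xy}^2\le(2+N\bar\varepsilon)^2,\qquad\sum m_x^2\le4N^2\varepsilon_2^2.$$

Repeatedly choose a directed cycle of positive weights, loops included, and subtract its smallest weight from each of its edges. This ends with an acyclic flow $0\le s'\le s$ that has the same imbalances. Number the vertices so that $s'_{xy}=0$ unless $x<y$. Then
$$\sum s'_{xy}(y-x)=-\sum_xx\,m_x\le2N^{5/2}\varepsilon_2.$$

For $a>0$, at most $N^2a$ pairs have $0<y-x\le Na$. Apply Cauchy–Schwarz to these pairs, and the last display to the others:
$$\frac1N\sum s'_{xy}\le(2+N\bar\varepsilon)\sqrt a+\frac{2\sqrt N\varepsilon_2}{a}.$$
Choose $a^{3/2}=\sqrt N\varepsilon_2/(2+N\bar\varepsilon)$, or let $a\to0$ if $\varepsilon_2=0$. This gives
$$\sum s'_{xy}\le3N\Theta^{1/3}.\tag{S11}$$

Now take a singular value decomposition $D=V'\operatorname{diag}(d_x)V$. Then
$$\mathbb E\|DZD^{-1}\|^2=\sum s_{xy}\,d_x^2/d_y^2.$$
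Around each subtracted cycle the ratios $d_x^2/d_y^2$ have product one, so their average is at least one. The sum is therefore at least $\sum s_{xy}-\sum s'_{xy}$. Since $\sum s_{xy}=\mathbb E\|Z\|^2$, (S11) proves (a).

### B. Translation-invariant ensembles

The law of $Z$ has as its support a linear subspace $\mathcal L$. Almost sure stability and continuity give $\lambda_*(B)\le1/\sigma$ for every $B\in\mathcal L$. Applying this to all real multiples of $B$ shows that the spectrum of $B$ lies on the imaginary axis. Hence $\operatorname{tr}Z^2=-\sum|\lambda_i(Z)|^2$.

Let $f_x$ be the Fourier basis, and put $\hat Z_{xy}=f_x^*Zf_y$ and $s_{xy}=\mathbb E|\hat Z_{xy}|^2$. Translation invariance means that the matrices $f_xf_y^*$ diagonalise $\Sigma$. Since $\hat Z_{yx}=\overline{\hat Z_{-y,-x}}$, we get
$$\mathbb E\operatorname{tr}Z^2=\sum_xs_{x,-x}\ge0.$$
So $Z$ is almost surely nilpotent.

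The polynomial identity $B^N=0$ then holds on $\mathcal L$, and hence on its complexification. That complexification is spanned by the $f_xf_y^*$ with $s_{xy}>0$. Summing these matrices around a directed cycle would give a matrix that is not nilpotent, so $s$ is itself acyclic.

Now (S11) gives
$$N(1-\varepsilon_2)\le\mathbb E\|Z\|^2\le3N\Theta^{1/3}.$$
If $\max(\varepsilon_2,\varepsilon_3)\le cN^{-5/6}$ with $c\le1$, then $\Theta\le9c$. For small $c$ this is a contradiction, which proves (b). ∎
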